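# Neighborly Embeddings of Manifolds via Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded manifold is *$k$-neighborly* if any $k$ of its points form the exact contact set of a supporting hyperplane. Perles asked for the least dimension $d(k,n)$ of a Euclidean space containing a $k$-neighborly $n$-manifold. The known bounds have orders $kn$ and $k^2n$. We prove that $d(k,n)=\Theta(kn)$ by constructing a real-analytic embedding in dimension at most $3kn+2k+3n/2$. The method treats the points of the manifold as labels and the embedding as a compression function for sparse label distributions. It extends to every compact metric space of dimension $n$. If sparse distributions need only be determined by their means, then $2kn+2k+n$ coordinates suffice, and the leading constant $2$ cannot be lowered.

## 1 Introduction

Pick $k$ points on the moment curve $\tau\mapsto(\tau,\tau^2,\dots,\tau^{2k})$. The polynomial $\prod_i(\tau-\tau_i)^2$ vanishes at these points and is positive elsewhere, so some hyperplane supports the curve at exactly the chosen points. Perles asked, at Oberwolfach in 1982, how large the ambient dimension $d(k,n)$ must be when the curve is replaced by an $n$-dimensional manifold (see [2]). Counting parameters gives $d(k,n)\ge k(n+1)$. The best general upper bound we know of is $2k(k-1)n$, for $k\ge2$, due to Kalai and Wigderson [2].

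In this paper we close the gap of order $k$ between these bounds.

**Points as labels.** Hsu, Kakade, Langford and Zhang [1] handle very large label sets by replacing each label with a short codeword. The expected codeword is a linear image of the expected label vector, so compressed sensing recovers that vector whenever it is sparse.

Now let the label set be a manifold, and let the codeword of a point be its image under an embedding. A hyperplane touching exactly $k$ points is then a certificate of sparse recovery. It shows that a distribution on those points cannot share its expected codeword with a distribution that has mass elsewhere.

This view suggests where the extra factor $k$ comes from. In [1], controlling pairs of codewords (coherence) takes a number of measurements quadratic in $k$, while controlling whole sets of codewords takes a nearly linear number. The construction in [2] is of the first kind. It uses on the order of $kn$ projections, enough to separate each further point from the $k$ chosen ones, and spends $2k$ coordinates on each. We use only $O(n)$ nonlinear projections and allow some false candidates to survive. A condition on whole sets of labels keeps the list of candidates short, and one linear system removes them all.

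**Our contributions.**

1. We determine the order of growth in Perles's problem. For all $k,n\ge1$,
$$k(n+1)\ \le\ d(k,n)\ \le\ (2k+1)\big(\lfloor 3n/2\rfloor+1\big)-1 .$$
This improves on [2] for every $k\ge4$. For surfaces it gives $8k+3$ in place of $4k(k-1)$.

2. We show that every compact metric space of covering dimension $n$ has a $k$-neighborly embedding in $\mathbb R^{2k(2n+1)}$. Compact smooth manifolds have smooth ones in nearly the same dimension.

3. We show that $2kn+2k+n$ expectations determine every distribution on at most $k$ points of $\mathbb R^n$ among *all* distributions, with no separation assumption. This is asymptotically optimal as $k,n\to\infty$ with $n$ a power of two.

The exact value of $d(k,n)$ remains open. When $n$ is a power of two, its leading constant lies between $2$ and $3$.

**Prior work.** Composing projections with the moment curve and adding up squared polynomials is the idea of Kalai and Wigderson [2]. It is the first stage of our construction. Vassiliev [3] proved lower bounds of roughly $2kn$ under a stability assumption on the embedding; we do not claim that our embeddings are stable in his sense. The lower bounds below are short consequences of invariance of domain and of a theorem of Chisholm [4], which extends work of Cohen and Handel [5]. The new results are the upper bounds.

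For finite label sets, Donoho and Tanner [6] showed that neighborliness is equivalent to the recovery of sparse nonnegative vectors. Expander graphs are standard sensing matrices [7]. Our reconstruction is a continuous analogue of the method of Khajehnejad, Dimakis, Xu and Hassibi [8], who perturb the edge weights of an expander, discard the coordinates that meet a zero measurement, and solve for the rest.

General position gives maps of dimension $O(kn)$ that distinguish sparse measures from one another [9, 10]. That argument does not yield supporting hyperplanes, because a competing measure may have any number of atoms. The short candidate list is what lets us count parameters.

Certificates built by interpolation with vanishing derivatives are familiar from super-resolution [11], where the atoms are assumed to be separated. For spaces without a smooth structure we use Ostrand's form [12] of Kolmogorov's superposition theorem.

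## 2 Preliminaries

Let $\mathcal Y$ be a metric space of labels and let $\varphi:\mathcal Y\to\mathbb R^m$ be continuous. A *distribution* is a Borel probability measure on $\mathcal Y$. It is *$k$-sparse* if it is supported on at most $k$ points. We write $A\mu=\int\varphi\,d\mu$ whenever $\varphi$ is $\mu$-integrable. Throughout, $S$ denotes a subset of $\mathcal Y$ with $1\le|S|\le k$.

**Definition.** The map $\varphi$ is *$k$-neighborly* if for every $S$ some affine function of $\varphi$ is zero on $S$ and positive on $\mathcal Y\setminus S$. It is *$k$-identifying* if $A\nu=A\mu$ implies $\nu=\mu$ whenever $\mu$ is a $k$-sparse distribution and $\nu$ is any distribution.

On an infinite space it is equivalent to require neighborliness only for $|S|=k$. A smaller set is the intersection of two $k$-sets, and we can add the two affine functions.

A $k$-neighborly map is $k$-identifying. The affine function for $S=\operatorname{supp}\mu$ forces $\nu$ to be concentrated on $S$. If $|S|>1$, the function for $S\setminus\{y\}$ then determines $\nu(\{y\})$.

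Neighborliness passes to subsets, so $d(k,n)$ is the least $m$ for which $\mathbb R^n$ has a $k$-neighborly topological embedding in $\mathbb R^m$. Let $d_0(k,n)$ be the least $m$ for which there is a continuous $k$-identifying map $\mathbb R^n\to\mathbb R^m$. Then $d_0(k,n)\le d(k,n)$.

## 3 Compression and Reconstruction

In this section and the next, $\mathcal Y$ is compact.

### 3.1 Compressing Labels

A *code of length $N$* consists of continuous *hash functions* $h_1,\dots,h_N:\mathcal Y\to\mathbb R$ and continuous *weights* $w_1,\dots,w_N:\mathcal Y\to(0,\infty)$. Its compression function is
$$\varphi(y)=\left(\frac{w_j(y)}{w_1(y)}\,h_j(y)^a\right)_{1\le j\le N,\ 0\le a\le 2k,\ (j,a)\ne(1,0)} .$$
This has $m=(2k+1)N-1$ coordinates. The affine functions of $\varphi$ are exactly the functions $F/w_1$ with $F$ in
$$V=\Big\{\sum_{j=1}^N w_j\cdot r_j(h_j)\ :\ r_1,\dots,r_N\text{ are polynomials of degree at most }2k\Big\}.$$

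One may picture a sensing matrix with a column for each label $y$ and a row for each pair $(j,\tau)$. The entry is $w_j(y)/w_1(y)$ if $h_j(y)=\tau$, and zero otherwise, so each column has $N$ nonzero entries. The moments then summarize the $j$th group of rows by $2k+1$ numbers.

### 3.2 Reconstructing Sparse Labels

Given $S$, put
$$q_j(\tau)=\prod_{\tau'\in h_j(S)}(\tau-\tau'),\qquad f_S=\sum_{j=1}^N w_j\cdot q_j(h_j)^2 .$$
The product runs over distinct values, so $q_j$ has simple roots. The function $f_S$ belongs to $V$ and is nonnegative. Its zero set is the *candidate list*
$$G(S)=\{y\in\mathcal Y:\ h_j(y)\in h_j(S)\text{ for all }j\}\ \supseteq\ S .$$
The next definition states what is needed to deal with the false candidates.

**Definition.** A code is *decodable* if, for every $S$, the set $G(S)$ is finite and every real function on it is the restriction of a member of $V$. A code is *certifiable* if, for every $S$, there are $g\in V$ and $C>0$ such that $g>0$ on $G(S)\setminus S$ and $|g|\le Cf_S$ on a neighborhood of $S$.

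The last condition is needed because labels can lie arbitrarily close to $S$. A correction that is positive at the false candidates must not create negative values next to the true ones.

**Theorem 1.** *(a) The compression function of a decodable code is $k$-identifying.*

*(b) The compression function of a certifiable code is a $k$-neighborly embedding. For all large $\lambda$, the function $(\lambda f_S+g)/w_1$ is zero on $S$ and positive elsewhere.*

All proofs are in Section 6.

## 4 Constructions

### 4.1 Generic Codes

Let $\mathcal Y$ be a compact subset of a smooth $n$-manifold $M$, which we regard as embedded in some $\mathbb R^D$. Fix an open neighborhood $U$ of $\mathcal Y$ with compact closure in $M$, and a smooth map $h^0:M\to\mathbb R^N$. Put
$$s=k(n+1)+1,$$
and let $\mathcal P$ be the space of polynomials on $\mathbb R^D$ of degree at most $2s-1$. A parameter $\theta=(p_1,\dots,p_N,\tilde p_1,\dots,\tilde p_N)\in\mathcal P^{2N}$ defines the code
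$$h_j=h_j^0+p_j,\qquad w_j=1+\tilde p_j .$$
Let $\Theta$ be an open ball about $0$ in $\mathcal P^{2N}$, small enough that all the weights are positive on $\overline U$. If $h^0$ is an immersion, we also take $\Theta$ small enough that $h=(h_1,\dots,h_N)$ is an immersion on $U$.

**Theorem 2.** *For Lebesgue-almost every $\theta\in\Theta$, the following hold.*

*(a) If $N\ge n+1$, the code is decodable.*

*(b) If $2N\ge3n+1$ and $h^0$ is an immersion, the code is certifiable and $\varphi$ is an immersion on $U$.*

The length $N$ does not depend on $k$. In case (b), the supporting hyperplane is found as follows.

> **Algorithm 1** (supporting hyperplane at $S$)
> 1. Form $f_S$ and its finite zero set $G(S)$.
> 2. Find $g\in V$ solving the linear system $g=0$ and $dg=0$ on $S$, and $g=1$ on $G(S)\setminus S$.
> 3. Output $(\lambda f_S+g)/w_1$ for a sufficiently large $\lambda$.

### 4.2 Superposition Codes

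A somewhat longer code needs no smooth structure.

**Theorem 3.** *Every compact metric space of covering dimension at most $n$ has a certifiable code of length $2n+1$ with all weights equal to $1$. Consequently, it has a $k$-neighborly embedding in $\mathbb R^{2k(2n+1)}$.*

## 5 Analysis

### 5.1 Dimension Bounds

We now state the main result. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

**Theorem 4.** *For all $k,n\ge1$,*
$$k(n+1)\ \le\ d_0(k,n)\ \le\ d(k,n)\ \le\ (2k+1)\big(\lfloor3n/2\rfloor+1\big)-1,$$
*and the last bound is achieved by a real-analytic embedding. Moreover:*

*(a) $d_0(k,n)\le 2kn+2k+n$.*

*(b) If $n$ is a power of two, then $d_0(k,n)\ge 2kn-(n-1)\alpha(k)$.*

*(c) Every compact smooth $n$-manifold has a smooth $k$-neighborly embedding in dimension $2n(2k+1)-1$.*

The two ends of the displayed chain differ by a factor of at most $3+3/(2k)$. Since $\alpha(k)\le1+\log_2k$, parts (a) and (b) give $d_0(k,n)=(2+o(1))kn$ as $k,n\to\infty$ with $n$ a power of two.

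### 5.2 Robustness

Reconstruction algorithms in [1] are required to work without knowing the noise level. The same is possible here. Given an estimate $z\in\mathbb R^m$ of the expected codeword, let $\mathsf R(z)$ be any distribution on $\mathcal Y$ minimizing $\|A\nu-z\|_2$. One exists by weak compactness. Let $W_2$ be the quadratic Wasserstein distance for the metric of $\mathbb R^D$.

**Theorem 5.** *Under the hypotheses of Theorem 2(b), almost every code has the following property. For each $S$ there is a constant $C_S$ such that, for all distributions $\mu$ on $S$ and all $z\in\mathbb R^m$,*
$$W_2(\mathsf R(z),\mu)^2\ \le\ C_S\,\|z-A\mu\|_2 .$$

Unlike the regret factors in [1], this constant depends on the support.

## 6 Proofs

### 6.1 Proof of Theorem 1

(a) Let $\mu$ be $k$-sparse with support $S$, and suppose $A\nu=A\mu$. Both measures have mass one, so
$$\int \frac{F}{w_1}\,d\nu=\int \frac{F}{w_1}\,d\mu\qquad\text{for all }F\in V .$$
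Taking $F=f_S$ shows that $\nu$ is concentrated on $G(S)$. For $y\in G(S)$, take $F$ equal to $w_1(y)$ at $y$ and zero on the rest of $G(S)$. This gives $\nu(\{y\})=\mu(\{y\})$.

(b) Let $O$ be an open neighborhood of $S$ on which $|g|\le Cf_S$. Then $g=0$ on $O\cap G(S)$, which forces $O\cap G(S)=S$. Hence, for $\lambda\ge C+1$, the function $\lambda f_S+g$ is zero on $S$ and is at least $f_S>0$ on $O\setminus S$.

The set $K=\{y\in\mathcal Y\setminus O:g(y)\le0\}$ is compact and disjoint from $G(S)$. So $f_S$ is bounded away from zero on $K$, and $\lambda f_S+g>0$ on $K$ for large $\lambda$. At all remaining points $g>0$.

Taking $|S|=1$ shows that $\varphi$ is injective. Since $\mathcal Y$ is compact, $\varphi$ is an embedding. ∎

### 6.2 Proof of Theorem 2

We start with two standard facts. The *jet* of a function $F$ at $y\in M$ is the pair $(F(y),dF(y))\in\mathbb R\times T_y^*M$.

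**Lemma 6.** *Arbitrary jets at $t\le s$ distinct points of $M$ are attained simultaneously by a member of $\mathcal P$.*

*Proof.* Multiply $\prod_{l\ne i}\|y-y_l\|_2^2$ by an affine function. The product has degree at most $2t-1$ and has zero jet at each $y_l$ with $l\ne i$. The affine function can be chosen to give any jet at $y_i$. Now sum over $i$. ∎

Thus, at distinct points $y_1,\dots,y_t$, the quantities
$$h_j(y_i),\quad dh_j(y_i),\quad w_j(y_i),\quad dw_j(y_i)\qquad(i\le t,\ j\le N)\tag{1}$$
form a surjective affine function of $\theta\in\mathcal P^{2N}$. When computing the rank of a derivative with respect to $\theta$, we may treat them as independent variables.

**Lemma 7.** *Let $Z$ be a second-countable smooth manifold, and let $E:Z\times\Theta\to\mathbb R^b$ be smooth with $b>\dim Z$. If $\partial E/\partial\theta$ has rank $b$ everywhere, then for almost every $\theta$ the map $E(\cdot,\theta)$ has no zero.*

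*Proof.* The set $E^{-1}(0)$ is empty or a manifold of dimension $\dim Z+\dim\Theta-b<\dim\Theta$. Its image under the smooth projection to $\Theta$ therefore has measure zero. ∎

For finite $T\subset U$, a *$j$-cell* of $T$ is a nonempty set of the form $\{y\in T:h_j(y)=\tau\}$. Let
$$\Gamma(T)=\sum_{j=1}^N|h_j(T)|$$
be the total number of cells. This counts the rows of the sensing matrix met by the columns in $T$. The next lemma says that the matrix is an expander.

**Lemma 8.** *For almost every $\theta$, every $T\subset U$ with $|T|\le s$ satisfies $\Gamma(T)\ge(N-n)|T|$.*

*Proof.* Fix $1\le t\le s$ and partitions $\pi_1,\dots,\pi_N$ of $\{1,\dots,t\}$ whose total number of blocks $\gamma$ is less than $(N-n)t$. Let $Z$ be the $nt$-dimensional manifold of $t$-tuples of distinct points of $U$. Consider the equations
$$h_j(y_i)-h_j(y_{\min B})=0\qquad(j\le N,\ B\in\pi_j,\ i\in B\setminus\{\min B\}).\tag{2}$$
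There are $Nt-\gamma>nt$ of them. Each contains a variable $h_j(y_i)$ that appears in no other, so they have full rank in the variables (1). By Lemma 7, for almost every $\theta$ they have no solution.

A set violating the lemma would solve one such system, with $\pi_j$ its partition into $j$-cells. There are only finitely many systems. ∎

**Lemma 9.** *Let $N\ge n+1$. For almost every $\theta$, the following holds for every $T\subset U$ with $|T|\le s$. Suppose that numbers $a_y$ and tangent vectors $v_y\in T_yM$, for $y\in T$, satisfy*
$$\sum_{y\in B}\big(a_y\,w_j(y)+dw_j(y)\,v_y\big)=0,\tag{3}$$
$$\sum_{y\in B}w_j(y)\,dh_j(y)\,v_y=0\tag{4}$$
*for every $j$ and every $j$-cell $B$ of $T$. If all $v_y$ are zero, or if $2N\ge3n+1$, then all the pairs $(a_y,v_y)$ are zero.*

*Proof.* We may assume that $\theta$ satisfies Lemma 8. Suppose there is a nonzero solution. Deleting the points at which $(a_y,v_y)=0$ preserves (3) and (4). Call the remaining points $y_1,\dots,y_t$, and scale the solution so that $\sum_i(a_i^2+\|v_i\|_2^2)=1$.

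Let $I=\{i:v_i\ne0\}$ and $u=|I|$. Let $\pi_j$ be the partition of $\{1,\dots,t\}$ into $j$-cells, and let $\gamma=\sum_j|\pi_j|$. Let $e$ be the number of pairs $(j,B)$ with $B\in\pi_j$ and $B\cap I\ne\emptyset$. By Lemma 8,
$$e=\Gamma(\{y_i:i\in I\})\ge(N-n)u .\tag{5}$$

There are finitely many patterns $(t,I,\pi_1,\dots,\pi_N)$. It suffices to fix one that satisfies (5), with $u=0$ unless $2N\ge3n+1$, and show that it occurs only for a null set of $\theta$.

*Unknowns.* Let $Z$ consist of all normalized tuples $(y_i,a_i,v_i)_{i\le t}$ with distinct $y_i\in U$, with $v_i\ne0$ for $i\in I$, and with $v_i=0$ and $a_i\ne0$ for $i\notin I$. This is an open subset of the unit sphere bundle of a vector bundle of rank $t+nu$ over a manifold of dimension $nt$. Hence
$$\dim Z=(n+1)t+nu-1 .$$

*Equations.* Impose the $Nt-\gamma$ equations (2), the $\gamma$ equations (3) for the blocks of the fixed partitions, and the $e$ equations (4) for the blocks that meet $I$. Their total number is $b=Nt+e$. By (5),
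$$b-\dim Z-1\ \ge\ (N-n-1)t+(N-2n)u\ =\ (N-n-1)(t-u)+(2N-3n-1)u\ \ge\ 0 .$$

*Rank.* We examine the three groups in the variables (1).

- Equations (2) involve only the variables $h_j(y_i)$, and have full rank in them.
- Equations (3) involve only the variables $w_j(y_i)$ and $dw_j(y_i)$. Different equations use disjoint sets of these variables. Each is a nonzero linear form, because every pair $(a_i,v_i)$ is nonzero.
- The variables $dh_j(y_i)$ appear only in equations (4), and different equations use disjoint sets of them. Each imposed equation is a nonzero linear form in these variables, because $w_j>0$ and its block meets $I$.

The derivative is therefore block triangular with diagonal blocks of full row rank, so it has rank $b$. Lemma 7 completes the proof. ∎

We can now prove Theorem 2. Note that $2N\ge3n+1$ implies $N\ge n+1$. Fix $\theta$ satisfying Lemmas 8 and 9, and fix $S$.

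*The candidate list is short.* If $G(S)$ contained a set $T$ of size $s$, we would have
$$kN\ \ge\ \Gamma(T)\ \ge\ (N-n)s\ >\ k(N-n)(n+1)\ \ge\ kN,$$
where the last step uses $N\ge n+1$. So $|G(S)|<s$, and Lemma 9 applies to $G(S)$. For each $j$, the set $G(S)$ has at most $k$ $j$-cells, because $h_j(G(S))=h_j(S)$.

*Interpolation on the list.* Suppose that a functional
$$\Lambda(F)=\sum_{y\in G(S)}\big(a_yF(y)+dF(y)\,v_y\big)$$
vanishes on $V$. Write $\tau_B$ for the value of $h_j$ on a $j$-cell $B$ of $G(S)$. For a polynomial $r$, the product and chain rules give
$$\Lambda\big(w_j\,r(h_j)\big)=\sum_B\Big[r(\tau_B)\sum_{y\in B}\big(a_yw_j(y)+dw_j(y)v_y\big)+r'(\tau_B)\sum_{y\in B}w_j(y)\,dh_j(y)v_y\Big].$$
By Hermite interpolation at the at most $k$ nodes $\tau_B$, the numbers $r(\tau_B)$ and $r'(\tau_B)$ can be prescribed freely with $\deg r\le2k-1$. Hence (3) and (4) hold.

By Lemma 9, no nonzero $\Lambda$ with all $v_y=0$ vanishes on $V$. So restriction from $V$ to functions on $G(S)$ is onto, which proves (a). If $2N\ge3n+1$, then no nonzero $\Lambda$ at all vanishes on $V$, and so
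$$\text{arbitrary jets on }G(S)\text{ are attained by a member of }V.\tag{6}$$

*The certificate.* Assume the hypotheses of (b). By (6), there is $g\in V$ with zero jets on $S$ and with $g=1$ on $G(S)\setminus S$. At $y\in S$, the function $f_S$ has zero jet, and its Hessian is the quadratic form
$$v\ \mapsto\ 2\sum_{j=1}^N w_j(y)\,q_j'(h_j(y))^2\,\big(dh_j(y)v\big)^2 .$$
This form is positive definite, because the roots of $q_j$ are simple and $h$ is an immersion. By Taylor's theorem there are $c,C'>0$ such that, for $y'\in M$ near $y$,
$$f_S(y')\ge c\,\|y'-y\|_2^2,\qquad |g(y')|\le C'\|y'-y\|_2^2 .\tag{7}$$
So the code is certifiable.

Finally, $h_j=\varphi_{j,1}/\varphi_{j,0}$, where we set $\varphi_{1,0}=1$. The immersion $h$ thus factors smoothly through $\varphi$, so $\varphi$ is an immersion. ∎

### 6.3 Proof of Theorem 3

We use the following result.

**Theorem (Ostrand [12]).** *If $\mathcal Y$ is a compact metric space of covering dimension at most $n$, there are continuous $h_1,\dots,h_{2n+1}:\mathcal Y\to\mathbb R$ such that every continuous real function on $\mathcal Y$ equals $\sum_jg_j(h_j)$ for some continuous $g_j:\mathbb R\to\mathbb R$.*

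Take these hash functions with $w_j=1$, and fix $S$. Any function on a finite set $T\subset G(S)$ extends continuously to $\mathcal Y$, so it has the form $\sum_jg_j(h_j)$ on $T$. On $T$, this expression depends linearly on the values of each $g_j$ on $h_j(S)$, of which there are at most $k(2n+1)$ in total. Hence $|T|\le k(2n+1)$, and $G(S)$ is finite.

We may therefore choose the $g_j$ so that $\sum_jg_j(h_j)$ is $0$ on $S$ and $1$ on $G(S)\setminus S$. Let $r_j$ be a polynomial of degree at most $2k-1$ with $r_j=g_j$ and $r_j'=0$ on $h_j(S)$. Put $g=\sum_jr_j(h_j)\in V$. Then $g$ is also $0$ on $S$ and $1$ on $G(S)\setminus S$.

Let $y\in S$ and $\tau=h_j(y)$. Since $r_j'(\tau)=0$ and $\tau$ is a simple root of $q_j$, there is a constant $C$ with $|r_j(\tau')-r_j(\tau)|\le Cq_j(\tau')^2$ for all $\tau'$ near $\tau$. Summing over $j$ and using $g(y)=0$ gives $|g|\le Cf_S$ near $y$.

So the code is certifiable, and Theorem 1(b) applies. The coordinates of $\varphi$ with $a=0$ are constant. Dropping them leaves $2k(2n+1)$ coordinates. ∎

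### 6.4 Proof of Theorem 4

*Upper bounds.* Let $M=\mathbb R^n$, let $\mathcal Y$ be the closed unit ball, and let $h^0$ be the standard inclusion of $\mathbb R^n$ in $\mathbb R^N$.

With $N=\lfloor3n/2\rfloor+1$ we have $2N\ge3n+1$. Theorems 2(b) and 1(b) give a $k$-neighborly embedding of the ball in dimension $(2k+1)N-1$. It is an immersion, and its coordinates are rational functions. Compose it with the analytic diffeomorphism $x\mapsto x/\sqrt{1+\|x\|_2^2}$ from $\mathbb R^n$ onto the open ball. This proves the upper bound on $d(k,n)$.

With $N=n+1$, Theorems 2(a) and 1(a) give in the same way
$$d_0(k,n)\le(2k+1)(n+1)-1=2kn+2k+n .$$

For (c), take $\mathcal Y$ to be the given manifold, and let $M=\mathcal Y$, or its double if it has a boundary. By Whitney's immersion theorem [13], there is an immersion $h^0:M\to\mathbb R^{2n}$. Since $4n\ge3n+1$, Theorems 2(b) and 1(b) apply with $N=2n$.

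*Lower bounds.* A continuous map into a vector space is *$r$-regular* if it sends any $r$ distinct points to linearly independent vectors. Let $\varphi:\mathbb R^n\to\mathbb R^m$ be $k$-identifying. We claim that $(1,\varphi)$ is $(2k+1)$-regular.

The coefficients of a linear dependence among $2k+1$ values of $(1,\varphi)$ sum to zero. After normalization, their positive and negative parts are two different distributions with the same image under $A$. One of the two has at most $k$ atoms, which is a contradiction. This proves the claim.

Now fix a point $y_0$ and disjoint open balls $O_1,\dots,O_k$ not containing it. For $y_i\in O_i$ and $\beta_i>0$ with $\sum_i\beta_i<1$, consider the map
$$(y_1,\dots,y_k,\beta_1,\dots,\beta_k)\ \mapsto\ \Big(1-\sum_i\beta_i\Big)\varphi(y_0)+\sum_i\beta_i\varphi(y_i).$$
Two different arguments give different distributions, whose supports together contain at most $2k+1$ points. By the claim, the map is injective. It is continuous on a nonempty open subset of $\mathbb R^{k(n+1)}$, so invariance of domain gives $m\ge k(n+1)$.

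For (b) we use the following result.

**Theorem (Chisholm [4]).** *If $n$ is a power of two and there is an $r$-regular map $\mathbb R^n\to\mathbb R^L$, then $L\ge n(r-\alpha(r))+\alpha(r)$.*

Take $r=2k+1$ and $L=m+1$. Since $\alpha(2k+1)=\alpha(k)+1$, we obtain $m\ge2kn-(n-1)\alpha(k)$. ∎

### 6.5 Proof of Theorem 5

Fix $\theta$ as in Section 6.2. Below, $C$ denotes constants that depend only on the code and on $S$. Let $\nu=\mathsf R(z)$ and $\eta=\|A\nu-A\mu\|_2$. By the choice of $\nu$ and the triangle inequality, $\eta\le2\|z-A\mu\|_2$.

Let $\delta(y)$ be the distance from $y$ to $S$, and let $\ell=(\lambda f_S+g)/w_1$ be the function from Theorem 1(b). Near $S$ we have $\ell\ge f_S/w_1$, and elsewhere $\ell$ is positive. So (7) and compactness give $\delta^2\le C\ell$ on $\mathcal Y$. Since $\ell$ is an affine function of $\varphi$ and $\int\ell\,d\mu=0$,
$$\int\delta^2\,d\nu\le C\eta .$$

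Let $\sigma:\mathcal Y\to S$ send each label to a nearest point of $S$, with ties broken in a fixed order. Let $\nu'$ be the image of $\nu$ under $\sigma$. The last display gives $W_2(\nu,\nu')^2\le C\eta$.

Division by $w_1$ is a bijection on jets. So by (6), for each $y\in S$ there is an affine function $\ell_y$ of $\varphi$ that is $1$ at $y$, is $0$ on $S\setminus\{y\}$, and has zero differential on $S$. Taylor's theorem near $S$ and boundedness elsewhere give $|\ell_y-\mathbf 1[\sigma=y]|\le C\delta^2$ on $\mathcal Y$. Therefore
$$|\nu'(\{y\})-\mu(\{y\})|\ \le\ \Big|\int\ell_y\,d(\nu-\mu)\Big|+C\int\delta^2\,d\nu\ \le\ C\eta .$$
Both $\nu'$ and $\mu$ are supported on the finite set $S$, so $W_2(\nu',\mu)^2\le C\eta$. The triangle inequality for $W_2$ finishes the proof. ∎
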